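# The Price of Triangular and Fundamental Null Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $t\times n$ matrix of rank $t<n$. The algorithms of Coleman and Pothen for finding a sparse basis of the null space of $A$ produce bases of two special forms. A *triangular* basis contains a nonsingular triangular submatrix of order $n-t$, and a *fundamental* basis contains an identity matrix of that order. We determine how much sparsity each form can cost in the worst case.

The answer depends on their non-degeneracy assumption, the weak Haar property. Suppose that $A$ has this property, and that each of its columns lies in a circuit of at most $k$ columns. Then $A$ has a triangular null basis with at most $(k-1)^2+1$ nonzeros per vector, and a fundamental null basis with at most $(k-2)2^{k-1}+2$ nonzeros per vector. Both numbers are exactly best possible for every $k\ge2$.

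Over all matrices with the weak Haar property, the worst ratio to a sparsest null basis is $\Theta(\sqrt t)$ for the best triangular basis, and $\Theta(t/\log t)$ for the best fundamental basis. Without the property both ratios are $\Theta(t)$, even for matrices with a bounded number of nonzeros in each row and column. The lower bounds apply to every algorithm that produces bases of these forms, whatever its running time.

## 1. Introduction and Overview

Null space methods for minimizing a function subject to $Ax=b$ need a *null basis* of $A$, that is, a matrix whose columns form a basis of its null space. For large problems this matrix should be sparse. Throughout, $A$ is a real $t\times n$ matrix of rank $t<n$, and $q=n-t$.

Coleman and Pothen (1984) proved that finding a sparsest null basis is NP-hard, and proposed two heuristics. Both guarantee linear independence through the positions of the nonzeros. Their Algorithm 8.1 builds a basis containing an identity matrix of order $q$. Their myopic Algorithm 10.1 builds a basis containing a triangular matrix of order $q$. The same two forms appear in the turnback method of Berry et al. (1985), and in the algorithms of Gilbert and Heath (1987) and Coleman and Pothen (1987).

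In Section 5 of their report, Coleman and Pothen warn that an embedded identity may be expensive, and consider whether a sparsest basis should at least have an embedded triangle. They do not quantify either loss. Write $\operatorname{opt}(A)$, $\operatorname{tri}(A)$ and $\operatorname{fun}(A)$ for the least number of nonzeros in an arbitrary, a triangular and a fundamental null basis. We study the following question.

> **(P)** How far apart can $\operatorname{opt}(A)\le\operatorname{tri}(A)\le\operatorname{fun}(A)$ be?

The answer limits what can be gained from any better choice of matchings or exchanges in these algorithms.

The matrix $A$ has the *weak Haar property* (wHP) if the rank of every set of columns equals its matching number. The latter is the largest number of nonzeros in those columns with no two in the same row or column. This is the assumption under which Coleman and Pothen design their algorithms. It holds whenever the nonzeros are algebraically independent.

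**Theorem 1.1.** *(Price Theorem) As $t\to\infty$, the suprema of the three ratios over matrices with $t$ rows, rank $t$, and any number $n>t$ of columns have the following orders.*

| | $\operatorname{tri}/\operatorname{opt}$ | $\operatorname{fun}/\operatorname{tri}$ | $\operatorname{fun}/\operatorname{opt}$ |
|---|---|---|---|
| matrices with wHP | $\Theta(\sqrt t)$ | $\Theta(t/\log t)$ | $\Theta(t/\log t)$ |
| all matrices | $\Theta(t)$ | $\Theta(t)$ | $\Theta(t)$ |

Thus wHP, which was introduced so that circuits could be found by matching, also controls the sparsity that the two forms can reach.

The closest earlier work concerns incidence matrices of graphs. There the two forms are called weakly and strictly fundamental cycle bases. Liebchen and Rizzi (2007) separate these classes by examples, and Kavitha et al. (2009) survey the subject. The square grid has a basis of cycles of length four, while its fundamental cycles have at least logarithmic average length; see Alon, Karp, Peleg, and West (1995), and Kielak, Král', Lamaison, and Shu (2026). Incidence matrices generally lack wHP. For general matrices, Gottlieb and Neylon (2010) prove hardness of approximating a sparsest basis, which is a different question from (P). We know of no earlier polynomial lower bound for (P), and of no earlier upper bound under wHP below the trivial order $t$.

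Section 2 collects the facts about circuits that we need. In Section 3 we show that, under wHP, the triangular form at most squares the size of a circuit. In Section 4 we obtain an exponential bound for the fundamental form from a greedy algorithm. Section 5 introduces a class of block matrices, and uses it to show that both bounds are exact. The lower bounds in the first row of the table are proved in Sections 6 and 7. Section 8 treats matrices without wHP, and Section 9 summarizes the results.

## 2. Circuits and Pivots

We identify a column of $A$ with its index, so the support of a null vector is a set of columns. For a set $C$ of columns, $R(C)$ denotes the set of rows in which $C$ has a nonzero. The submatrix with rows $Y$ and columns $C$ is $A_{YC}$, and $e_\rho$ is the unit vector of row $\rho$.

A *circuit* is a minimal dependent set of columns. It has at most $t+1$ elements, and it is the support of a null vector that is unique up to scaling. The first lemma is essentially contained in Section 3 of Coleman and Pothen (1984).

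**Lemma 2.1.** *Let $C$ be a circuit of a matrix with wHP.*

*(a) $|R(C)|=|C|-1$, and the columns of $C$ span all vectors supported in $R(C)$.*

*(b) Every nonempty set $Y\subseteq R(C)$ has nonzeros in more than $|Y|$ columns of $C$.*

**Proof:** The matching number of $C$ is less than $|C|$. By Hall's theorem, some $C'\subseteq C$ has $|R(C')|<|C'|$. This set is dependent, so $C'=C$. Hence
$$|C|-1=\operatorname{rank}(C)\le |R(C)|\le|C|-1,$$
which proves (a).

In particular, the rows of $A_{R(C)C}$ are independent. Restrict the rows $Y$ to the columns of $C$ in which they have nonzeros. They remain independent, and they annihilate the restriction of the null vector of $C$, which is nonzero. This proves (b). ∎

A null basis $n_1,\dots,n_q$ is *triangular* if, after its vectors are suitably ordered, there are columns $u_1,\dots,u_q$ of $A$ such that $n_j$ is nonzero at $u_j$ and zero at $u_{j+1},\dots,u_q$. We call $u_j$ the *pivot* of $n_j$. The basis is *fundamental* if each $n_j$ is zero at all the other pivots.

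A fundamental basis is determined, up to scaling, by the set $M$ of its $t$ non-pivots. Any $t$ independent columns can serve as $M$. The vector with pivot $u$ is the unique expression of $u$ in terms of $M$, and its support is a circuit. It follows that
$$q\le\operatorname{opt}(A)\le\operatorname{tri}(A)\le\operatorname{fun}(A)\le (t+1)q. \tag{1}$$

If a null vector is nonzero at $u$, its support contains a circuit through $u$: take a minimal set of the other columns in the support that spans $u$. So each vector of a triangular basis can be replaced by a circuit through its pivot without creating any nonzeros. **We assume from now on that triangular bases consist of circuits.**

Let $\gamma(u)$ be the size of a smallest circuit containing the column $u$, when there is one. These circuits are the ones in the Generalized Stepanets Theorem of Coleman and Pothen (1984, Theorem 5.3). The next lemma is a variant of the exchange idea behind that theorem. It does not need wHP.

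**Lemma 2.2.** *(Pivot Lemma) If $U$ is the set of pivots of a triangular null basis, then*
$$\sum_{u\in U}\gamma(u)\le\operatorname{opt}(A).$$

**Proof:** The rows $U$ of the triangular basis form a nonsingular matrix. Any two null bases differ by a nonsingular factor on the right, so the rows $U$ of a sparsest null basis also form a nonsingular matrix. A nonzero term of its determinant assigns to each $u\in U$ a different vector of the sparsest basis that is nonzero at $u$. This vector has at least $\gamma(u)$ nonzeros. ∎

For the next two sections, choose a smallest circuit through each column that lies in a circuit. List the chosen circuits as $C_1,\dots,C_r$, in order of nondecreasing size.

## 3. A Triangular Null Basis

By Lemma 2.1, a circuit gives a short expression for the unit vector of each row that it touches. Once a circuit has been processed, we can therefore cancel any later nonzero in one of its rows at small cost.

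**Algorithm 3.1.** Given $A$ with wHP and the list $C_1,\dots,C_r$, find a triangular null basis.

1. [initialize] Let the row set $Z$ and the column sets $M$ and $U$ be empty. Perform steps 2 to 4 for $i=1,\dots,r$.
2. [new rows] Put $Y:=R(C_i)\setminus Z$. Choose $M'\subseteq C_i$ such that $A_{YM'}$ is square and nonsingular.
3. [new pivots] For each $u\in C_i\setminus(M\cup M'\cup U)$, subtract from $u$ the combination of $M'$ that agrees with it in the rows $Y$. Cancel each remaining nonzero, in row $\rho$ say, by expressing $e_\rho$ in independent columns of one earlier circuit. Output the resulting null vector, and append $u$ to $U$.
4. [update] Put $Z:=Z\cup Y$ and $M:=M\cup M'$.

**Theorem 3.1.** *(Squaring Theorem) If $A$ has wHP, it has a triangular null basis in which the vector with pivot $u$ has at most $(\gamma(u)-1)^2+1$ nonzeros.*

**Proof:** The set $M'$ in step 2 exists by Lemma 2.1(a). Each of its columns has a nonzero in $Y$, and so belongs to no earlier circuit. By induction, after stage $i$ we have
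$$M\cup U=C_1\cup\dots\cup C_i,\qquad Z=R(M\cup U),\qquad |M|=|Z|,$$
with $M$ and $U$ disjoint. In step 3 the remaining nonzeros lie in $R(C_i)\cap Z$. Each such row is touched by an earlier circuit, so the step can be carried out.

The vector produced for $u$ is nonzero at $u$. It otherwise uses only $M'$ and columns of earlier circuits, so it vanishes at all later pivots. At the end, $M\cup U$ contains the support of every null vector, and its rank is $|Z|=|M|$ by Lemma 2.1(a). Hence $|U|=q$, and the output is a triangular basis.

Suppose that $u$ becomes a pivot at stage $i$. Then $C_i$ is the first listed circuit containing $u$, so $\gamma(u)=|C_i|$. Put $d=|C_i|-1$. At most $d-|Y|$ nonzeros have to be cancelled, and each needs at most $d$ columns. The vector therefore has at most
$$1+|Y|+(d-|Y|)d\le 1+d^2$$
nonzeros. ∎

**Corollary 3.2.** *If $A$ has wHP, then $\operatorname{tri}(A)\le\sqrt t\,\operatorname{opt}(A)$.*

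**Proof:** After reduction to circuits, a vector whose pivot has $\gamma(u)=k$ has at most $\min\{(k-1)^2+1,\ t+1\}$ nonzeros. The first term is at most $k\sqrt t$ when $k\le\sqrt t+1$, and the second is at most $k\sqrt t$ otherwise. Now apply Lemma 2.2. ∎

## 4. A Fundamental Null Basis

A fundamental basis may not use earlier pivots to cancel nonzeros. Expressions for unit vectors must then be substituted into one another, and long chains of substitutions can make them dense. We control this by the order in which the circuits are processed.

Each row $\rho$ carries a weight $w(\rho)$. The current *cost* of a circuit is
$$\operatorname{cost}(C)=\sum_{\rho\in R(C)}w(\rho).$$

**Algorithm 4.1.** Given $A$ with wHP and the list $C_1,\dots,C_r$, find a fundamental null basis.

1. [initialize] Let $Z$ and $M$ be empty, and give every row weight $1$.
2. [choose a cheapest circuit] Among the listed circuits with $R(C)\not\subseteq Z$, choose $C$ of least cost, and call that cost $c$. If there is none, go to 4.
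3. [cover its rows] Put $Y:=R(C)\setminus Z$. Choose $M'\subseteq C$ such that $A_{YM'}$ is square and nonsingular. Set $w(\rho):=c$ for $\rho\in Y$. Put $Z:=Z\cup Y$ and $M:=M\cup M'$. Go to 2.
4. [construct basis] Extend $M$ to $t$ independent columns, and output the corresponding fundamental basis.

Define
$$f(k)=(k-2)2^{k-1}+2.$$

**Theorem 4.1.** *(Doubling Theorem) If $A$ has wHP, it has a fundamental null basis in which the vector with pivot $u$ has at most $f(\gamma(u))$ nonzeros.*

**Proof:** We claim that whenever step 2 is entered, $R(M)=Z$, $|M|=|Z|$, and each $e_\rho$ with $\rho\in Z$ is a combination of at most $w(\rho)$ columns of $M$.

Consider step 3. As before, $M'$ exists and is disjoint from $M$. For $\rho\in Y$, some combination of $M'$ agrees with $e_\rho$ in the rows $Y$. It differs from $e_\rho$ only in $R(C)\cap Z$. After correcting these rows, we have expressed $e_\rho$ by at most
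$$|Y|+\sum_{\sigma\in R(C)\cap Z}w(\sigma)=c$$
columns. This proves the claim. The claim also shows that $M$ is independent, so step 4 is possible.

Now follow the cost of a fixed listed circuit $D$ of size $k$. It starts at $k-1$. Suppose that an execution of step 3 covers $a\ge1$ rows of $R(D)$. Then $D$ was a candidate in step 2, so $c\le\operatorname{cost}(D)$. The cost of $D$ increases by $a(c-1)$. Thus $\operatorname{cost}(D)-1$ is multiplied by at most $1+a\le2^a$. Each of the $k-1$ rows of $R(D)$ is covered once, so at the end
$$\operatorname{cost}(D)\le 1+(k-2)2^{k-1}.$$

Let $u$ be a pivot, and let $D$ be the circuit chosen for it. The column $u$ is supported in $R(D)\subseteq Z$. By the claim, it is a combination of at most $\operatorname{cost}(D)$ columns of $M$. Counting $u$ itself gives the bound. ∎

**Corollary 4.2.** *If $A$ has wHP, then $\operatorname{fun}(A)\le(1+o(1))\dfrac{t}{\log_2t}\operatorname{opt}(A)$ as $t\to\infty$.*

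**Proof:** We have $f(k)\le k2^{k-1}$. So a vector whose pivot has $\gamma(u)=k$ has at most $k\min\{2^{k-1},(t+1)/k\}$ nonzeros. Use the first term when $k\le\log_2t-\log_2\log_2t$, and the second otherwise. Then apply Lemma 2.2. ∎

In both algorithms $M'$ can be found from the structure alone, by matching $Y$ into the current circuit. Indeed, $M\cup M'$ is then matched onto $Z\cup Y$, and is independent by wHP. Both algorithms use polynomially many arithmetic operations once the list is given. We do not claim that the list of smallest circuits can be found efficiently.

Algorithm 4.1 works by choosing columns whose inverse has sparse columns. Pinar, Chow, and Pothen (2006) study heuristics with that objective.

## 5. The Two Bounds Are Exact

All our examples with wHP have one form. Let $R_v$, for $v$ in an index set of size $m$, be sets of $d$ rows that together cover all $t$ rows. Fix $b\ge d$. For each $v$ take a *block* of $b$ columns, each having its nonzeros exactly in $R_v$. Assign any values for which the matrix has wHP, for instance algebraically independent ones. We call the result a *block matrix*.

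Any $d$ columns of block $v$ span the vectors supported in $R_v$, so a block matrix has rank $t$. A circuit meeting block $v$ touches all of $R_v$. Hence, if $b>d$, every column has $\gamma(u)=d+1$.

**Lemma 5.1.** *A block matrix has a null basis consisting of $dm-t$ vectors with at most $2d$ nonzeros, and $(b-d)m$ vectors with at most $d+1$ nonzeros.*

**Proof:** Distinguish $d$ columns in each block. For $\rho\in R_v$, let $y_{v\rho}$ be the vector supported on the distinguished columns of block $v$ with $Ay_{v\rho}=e_\rho$. These $dm$ vectors are independent. For each row $\rho$ fix one block $v_0$ containing it, and take the differences $y_{v\rho}-y_{v_0\rho}$ for the other blocks $v$ containing it. This gives $dm-t$ independent null vectors. Finally, express each undistinguished column in the distinguished columns of its own block. ∎

Consider a fundamental basis of a block matrix. Its non-pivots form a nonsingular matrix, so we can fix a perfect matching between them and the rows. The *owner* of a row is the block containing the column matched to it. If $v$ owns $\rho$, then $\rho\in R_v$.

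**Lemma 5.2.** *If a circuit of this fundamental basis meets block $v$, then it meets the owner of every row in $R_v$.*

**Proof:** Let $C$ be the circuit and $u$ its pivot. The $|C|-1$ columns of $C\setminus\{u\}$ are matched to distinct rows of $R(C)$. By Lemma 2.1(a), these are all the rows of $R(C)$, and $R_v\subseteq R(C)$. ∎

This is the alternating path rule of Coleman and Pothen, specialized to block matrices.

**Theorem 5.3.** *For every $k\ge2$ there is a matrix with wHP, with $\gamma(u)=k$ for all columns $u$, such that every triangular null basis has a vector with at least $(k-1)^2+1$ nonzeros.*

**Proof:** Put $d=k-1$ and $b=k$. The blocks are the points of the grid $\{1,\dots,k\}^d$. The rows are its axis-parallel lines, and $R_v$ consists of the $d$ lines through $v$. There are $k^d$ blocks and only $t=dk^{d-1}$ non-pivots. So some block $v$ consists entirely of pivots.

Let $u$ be the earliest of these pivots, and let $C$ be its circuit. Then $u$ is the only column of $C$ in block $v$. By Lemma 2.1(b), each line through $v$ contains a second block met by $C$. Any two of these $d$ blocks differ in two coordinates, so they share no line. Hence $|R(C)|\ge d^2$, and $|C|\ge d^2+1$. ∎

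For fundamental bases we replace the grid by a group, and give its lines very different lengths. We use the fact that a free product of finite groups is residually finite (Gruenberg (1957)). Thus any finite set of its nonidentity elements remains nontrivial in some finite quotient.

**Theorem 5.4.** *For every $k\ge2$ and $\varepsilon>0$ there is a matrix $A$ with wHP such that*

*(a) $\gamma(u)=k$ for all columns $u$, and $\operatorname{opt}(A)\le(k+\varepsilon)q$;*

*(b) in every fundamental null basis, at least $(1-\varepsilon)q$ vectors have at least $f(k)$ nonzeros.*

**Proof:** Put $d=k-1$, and choose an integer $L\ge\max\{2,\ k2^d/\varepsilon\}$. Define
$$D_d=L,\qquad D_j=L\prod_{i>j}D_i\quad(j<d).$$
Let $H_i$ be cyclic of order $D_i$. Choose a finite quotient $G$ of the free product $H_1*\dots*H_d$ in which every nonempty reduced word of length at most $2d+1$ is nontrivial. Here a letter is any nonidentity element of one $H_i$. In particular, each $H_i$ embeds in $G$.

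The blocks are the elements $g\in G$. There is one row for each index $i$ and each left coset of $H_i$, and
$$R_g=\{gH_1,\dots,gH_d\}.$$
By Lemma 5.1, part (a) holds when $b>d$ is large enough.

Fix a fundamental basis, and let $o_i(g)\in gH_i$ be the owner of the row $gH_i$. Every nonempty fiber of the map $o_i$ has $D_i$ elements, and the map has $|G|/D_i$ fixed points. For $I=\{i_1>\dots>i_a\}\subseteq\{1,\dots,d\}$, put
$$g_I=o_{i_a}(\cdots o_{i_1}(g)\cdots),\qquad g_\emptyset=g.$$
Call $g$ *good* if $g_I\ne g_{I\setminus\{j\}}$ for every nonempty $I$, where $j=\min I$.

For a given $I$, this condition fails exactly when $g_{I\setminus\{j\}}$ is a fixed point of $o_j$. The fibers of the map $g\mapsto g_{I\setminus\{j\}}$ have at most $\prod_{i>j}D_i$ elements. So the condition fails for at most $|G|/L$ elements $g$, and at most $2^d|G|/L$ blocks are not good. Every block has between $b-d$ and $b$ pivots, and $b/(b-d)\le k$. Hence at least $(1-\varepsilon)q$ pivots lie in good blocks.

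Let $C$ be the circuit of a pivot in a good block $g$. By Lemma 5.2, $C$ meets every block $g_I$. We can write $g_I=gw_I$, where $w_I$ is a reduced word with one letter from each of $H_{i_1},\dots,H_{i_a}$, in that order. Consider the rows
$$g_IH_j,\qquad\text{where } I=\emptyset\ \text{ or }\ j\ne\min I. \tag{2}$$

These rows are distinct. Rows with different indices $j$ are distinct by definition. If $g_IH_j=g_{I'}H_j$, then $w_Ih=w_{I'}$ in $G$ for some $h\in H_j$. This relation has length at most $2d+1$, so it holds in the free product. Neither $w_I$ nor $w_{I'}$ ends in a letter of $H_j$. Uniqueness of reduced words gives $h=1$ and $I=I'$.

There are $d+(2^d-1)(d-1)=(d-1)2^d+1$ rows in (2), all in $R(C)$. Therefore $|C|\ge(d-1)2^d+2=f(k)$. ∎

The first few exact values are as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| triangular | 2 | 5 | 10 | 17 | 26 |
| fundamental | 2 | 6 | 18 | 50 | 130 |

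These examples have too many rows to give tight ratios in terms of $t$. The next two sections construct smaller ones.

## 6. A Matrix with Only Dense Triangular Bases

**Theorem 6.1.** *Let $d\ge1$ and $t=d(d+1)/2$. There is a $t\times2t$ structure such that, for all values with wHP,*
$$\operatorname{opt}(A)\le2dt\qquad\text{and}\qquad\operatorname{tri}(A)\ge d^2t/8.$$

**Proof:** The blocks are the $d+1$ vertices of a complete graph, and the rows are its edges. Let $R_v$ be the set of edges at $v$, and take $b=d$. Then $n=2t$ and $q=t$. Lemma 5.1 gives the bound on $\operatorname{opt}(A)$.

Take a triangular basis. Let $C$ be one of its circuits, with pivot in block $v$, and suppose that this block contains $\ell$ later pivots. Then $C$ has at most $d-\ell$ columns in block $v$. Let $S$ be the set of blocks met by $C$. We claim that $|S|\ge\ell+2$.

This is clear if $|S|=d+1$, since $\ell\le d-1$. Otherwise consider the $d+1-|S|$ edges from $v$ to vertices outside $S$. These rows belong to $R(C)$, and within $C$ they have nonzeros only in block $v$. Lemma 2.1(b) gives $d-\ell>d+1-|S|$, which proves the claim.

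At least $|S|d/2$ edges have an end in $S$, so $|C|\ge(\ell+2)d/2$. If block $v$ has $p_v$ pivots, their vectors therefore have at least
$$\frac d2\sum_{\ell=0}^{p_v-1}(\ell+2)\ge\frac d4\,p_v^2$$
nonzeros in total. Since $\sum_vp_v=t$, the Cauchy–Schwarz inequality gives
$$\operatorname{tri}(A)\ge\frac d4\cdot\frac{t^2}{d+1}=\frac{d^2t}{8}.\qquad∎$$

The ratio is at least $d/16$, which has order $\sqrt t$. So even for algebraically independent values, a sparsest null basis can be polynomially sparser than every triangular one.

## 7. A Matrix with Only Dense Fundamental Bases

Suppose again that the blocks are the vertices of a graph, and that the shared rows are its edges. Direct each edge toward its owner. By Lemma 5.2, a fundamental circuit meets all blocks reachable from the block of its pivot. We therefore want a graph of small degree in which every orientation has many reachable pairs.

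Such graphs have been studied in connection with approximate sorting. Bollobás and Brightwell (1987) and Alon and Azar (1988) obtain graphs on $m$ vertices with $O(m\log m\log\log m)$ edges in which every acyclic orientation relates almost all pairs. We need only a constant fraction of the pairs, but we need degree $O(\log m)$. We prove the required statement here, using the line graph of a random graph.

**Lemma 7.1.** *Let $p$ be sufficiently large, and let $6\ln p\le\Delta\le p$. There is a graph $\Gamma$ with $p$ vertices, at least $p\Delta/4$ edges, and maximum degree at most $2\Delta$, in which every vertex set $S$ spans at most*
$$|S|\left(4+3\Delta\sqrt{|S|/p}\right)$$
*edges.*

**Proof:** Include each edge independently with probability $\Delta/p$. By the Chernoff bound, a given degree exceeds $2\Delta$ with probability at most $e^{-\Delta/3}\le p^{-2}$. The number of edges is at least $p\Delta/4$ with probability $1-o(1)$.

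For a set of $s$ vertices, put $a=\lceil s(4+3\Delta\sqrt{s/p})\rceil$. The probability that it spans at least $a$ edges is at most
$$\left(\frac{es^2\Delta}{2pa}\right)^a\le\left(\frac12\sqrt{\frac sp}\right)^{4s}.$$
There are at most $(ep/s)^s$ such sets. So the last condition fails with probability at most $\sum_{s\ge1}(e/16)^s<1/4$. ∎

Let $F$ be a linearly ordered set of edges of $\Gamma$. A *chain* is an increasing sequence of one or more edges of $F$ in which consecutive edges share an end. For $e\in F$, let $K_F(e)$ be the set of ends of all edges from which a chain leads to $e$. The *width* of $F$ is the largest value of $|K_F(e)|$. A nonempty set has width at least two, and deleting edges can only shrink the sets $K_F(e)$. The related problem of ordering edges to minimize reachability is studied by Enright, Meeks, and Skerman (2019).

**Lemma 7.2.** *Let $\Gamma$ be as in Lemma 7.1, and let $0<\varepsilon\le1$. If $F$ has width at most $\varepsilon p$, then*
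$$|F|\le8p\log_2p+51\,\varepsilon^{1/4}p\Delta.$$

**Proof:** Suppose that $F$ has width at most $\theta p$, where $0<\theta\le1$. We show that deleting at most $8p+8\theta^{1/4}p\Delta$ edges reduces the width to at most $\theta p/2$.

For a vertex $x$, let $J_F(x)$ be the set of ends of the edges $e$ with $x\in K_F(e)$. The sets $K_F(e)$ for the edges at a fixed vertex $v$ are nested. So $v$ belongs to at most $\theta p$ of the sets $J_F(x)$, and
$$\sum_x|J_F(x)|\le\theta p^2. \tag{3}$$
At most $p\sqrt\theta$ vertices $x$ have $|J_F(x)|>p\sqrt\theta$. Delete the edges at these vertices; there are at most $2\sqrt\theta\,p\Delta$ of them. Call the remaining set $F'$. Now $|J_{F'}(x)|\le p\sqrt\theta$ for every $x$, since this set is empty when $x$ has no edges left.

An edge $e$ with $x\in K_{F'}(e)$ has both ends in $J_{F'}(x)$. By Lemma 7.1 and (3),
$$\sum_{e\in F'}|K_{F'}(e)|\le\sum_x|J_{F'}(x)|\,(4+3\Delta\theta^{1/4})\le\theta p^2(4+3\Delta\theta^{1/4}).$$
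So at most $8p+6\theta^{1/4}p\Delta$ edges have $|K_{F'}(e)|>\theta p/2$. Deleting them as well completes the reduction.

Apply the reduction with $\theta=\varepsilon,\varepsilon/2,\varepsilon/4,\dots$. After $\lfloor\log_2p\rfloor$ rounds the width is less than two, so no edge remains. The bound follows because $8\sum_{i\ge0}2^{-i/4}<51$. ∎

**Lemma 7.3.** *There is a constant $\beta>0$ with the following property. For every sufficiently large $m$ there is a graph on $m$ vertices, of maximum degree at most $4\lceil400\log_2m\rceil$, such that in every orientation at least $m/2$ vertices each reach at least $\beta m$ vertices.*

**Proof:** Put $\Delta=\lceil400\log_2m\rceil$ and $p=\lceil4m/\Delta\rceil$. For large $m$ we have $4m\le p\Delta\le5m$, and Lemma 7.1 applies. Keep exactly $m$ edges of $\Gamma$, and form their line graph. Its maximum degree is at most $4\Delta$. Put $\varepsilon=1020^{-4}$ and $\beta=\varepsilon/20$.

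Fix an orientation of the line graph. Order its vertices so that every arc between different strong components points from a later vertex to an earlier one. Of two adjacent vertices, the later then reaches the earlier. So whenever a chain leads from $e'$ to $e$, the vertex $e$ reaches $e'$.

Let $F_0$ be the set of vertices of the line graph that reach fewer than $\beta m$ vertices, and suppose that $|F_0|>m/2$. Put $h=\lceil\Delta/40\rceil$. At each vertex of $\Gamma$, mark the first $h$ edges of $F_0$, or all of them if there are fewer. Let $F$ be the set of unmarked edges of $F_0$.

At most $ph\le m/8+p$ edges are marked. Also $p+8p\log_2p\le9m/80<m/8$. Hence
$$|F|>8p\log_2p+m/4\ge8p\log_2p+51\,\varepsilon^{1/4}p\Delta.$$
By Lemma 7.2, some $e\in F$ has $|K_F(e)|>\varepsilon p$.

Each $x\in K_F(e)$ is an end of an unmarked edge from which a chain leads to $e$. That edge is preceded by $h$ edges at $x$, and $e$ reaches all of them. Each edge is counted here at most twice. So $e$ reaches at least $\varepsilon ph/2\ge\varepsilon m/20=\beta m$ vertices of the line graph. This contradicts $e\in F_0$. ∎

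**Theorem 7.4.** *For every sufficiently large $m$ there is a structure with $\Theta(m\log m)$ rows such that, for all values with wHP,*
$$\operatorname{fun}(A)\ge\frac{\beta m}{24}\operatorname{tri}(A).$$

**Proof:** Take the graph of Lemma 7.3, and put $d=4\lceil400\log_2m\rceil$. The blocks are its vertices. The set $R_v$ consists of one row for each edge at $v$, together with enough private rows to make $|R_v|=d$. Each row lies in at most two of these sets, so $dm/2\le t\le dm$.

Given a fundamental basis, direct each edge toward its owner. If $v$ reaches at least $\beta m$ vertices, then by Lemma 5.2 the circuit of any pivot in block $v$ touches at least $\beta md/2$ rows. There are at least $m/2$ such blocks, each with at least $b-d$ pivots. Therefore
$$\operatorname{fun}(A)\ge\beta m^2d(b-d)/4. \tag{4}$$

For a triangular basis, apply Theorem 3.1 to the submatrix formed by $d+1$ columns from each block. This gives at most $m(d+1)$ vectors, each with at most $d^2+1$ nonzeros. Append every other column as a new pivot, expressed in $d$ of the chosen columns of its own block. Thus
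$$\operatorname{tri}(A)\le m(d+1)(d^2+b).$$
With $b=d^2$, we obtain $\operatorname{fun}(A)\ge\beta m^2d^3/8$ and $\operatorname{tri}(A)\le3md^3$. ∎

The choice $b=2d$ gives a sparser example. Then $n\le4t$, and $A$ has $O(\log n)$ nonzeros in each row and column. Lemma 5.1 gives $\operatorname{opt}(A)=O(n\log n)$, while (4) gives $\operatorname{fun}(A)\ge\beta n^2/16$.

## 8. Matrices without wHP

Under wHP, a null basis with boundedly many nonzeros per vector implies a fundamental basis with boundedly many nonzeros per vector, by Theorem 4.1. We now show that without wHP, even every triangular basis may be dense.

A matrix has the *matching property* if every square submatrix with a perfect matching is nonsingular. The following counting argument is of the kind used by Hoffman and McCormick (1982).

**Lemma 8.1.** *Let $B$ have the matching property, and let $x$ have nonempty support $S$. Among the rows of $B$ with a nonzero in the columns $S$, fewer than $|S|$ annihilate $x$.*

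**Proof:** For a row set $Y$, let $S(Y)$ be the set of columns of $S$ in which $Y$ has a nonzero. Suppose that $|S|$ of the rows in question annihilate $x$. Among them, choose a minimal nonempty set $Y$ with $|S(Y)|\le|Y|$.

Every one of these rows meets $S$. Together with minimality, this gives $|S(Y)|=|Y|$ and Hall's condition for $Y$. So $B_{Y\,S(Y)}$ is nonsingular. But it annihilates the restriction of $x$ to $S(Y)$, which is nonzero. ∎

**Theorem 8.2.** *For every sufficiently large $t$ there is a $t\times2t$ matrix $A$ of rank $t$, with $O(1)$ nonzeros in each row and column, that has a null basis with $O(1)$ nonzeros per vector and satisfies $\operatorname{tri}(A)\ge t^2/40$.*

**Proof:** By Friedman (2008), for all large $t$ there is a simple $2000$-regular graph on $t$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{1999}+1<2000/16$. By the expander mixing lemma, any two sets of at least $t/16$ vertices, disjoint or not, are joined by an edge.

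Let $E$ have the structure of the adjacency matrix of this graph, with algebraically independent nonzeros. Both $E$ and $I+E$ have the matching property. Indeed, different perfect matchings of a square submatrix use different sets of off-diagonal elements, and so contribute different monomials to its determinant. Put
$$A=\begin{pmatrix}I+E&-E\end{pmatrix},\qquad N=\begin{pmatrix}E\\ I+E\end{pmatrix}.$$
Both matrices have rank $t$, and $AN=0$. So $N$ is the required sparse null basis.

Write the vectors of a triangular basis as $Nx_1,\dots,Nx_t$. The vector $x_j$ is the difference of the two halves of $Nx_j$, so $Nx_j$ has at least as many nonzeros as $x_j$. Call an index $j\le\lfloor t/2\rfloor$ *light* if $x_j$ has at most $t/16$ nonzeros.

Suppose that at least $t/16$ indices are light. The $x_j$ are independent, so the supports of the light ones cover at least $t/16$ positions. Adding these supports one at a time, we find a union $S$ with $t/16\le|S|\le t/8$. Some linear combination $x$ of the corresponding vectors has support exactly $S$. By triangularity, $Nx$ vanishes at the last $\lceil t/2\rceil$ pivots.

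On the other hand, fewer than $t/16$ rows of $E$ have no nonzero in the columns $S$, and the same holds for $I+E$. By Lemma 8.1, each half of $Nx$ has fewer than $t/16+t/8$ zeros. So $Nx$ has fewer than $3t/8$ zeros, a contradiction.

Fewer than $t/16$ indices are therefore light. The basis has at least $(\lfloor t/2\rfloor-t/16)\,t/16$ nonzeros, which is at least $t^2/40$ for large $t$. ∎

**Corollary 8.3.** *For every sufficiently large $t$ there is a matrix $A'$ with $t$ rows and rank $t$ such that $\operatorname{fun}(A')\ge(t/200)\operatorname{tri}(A')$.*

**Proof:** Let $A'$ consist of $t$ copies of each column of the matrix $A$ in Theorem 8.2. Take a fundamental basis for one copy of $A$, and append a vector with two nonzeros for each further column. This gives
$$\operatorname{tri}(A')\le t(t+1)+4t(t-1)\le5t^2.$$

The non-pivots of a fundamental basis of $A'$ are copies of $t$ independent columns of $A$. All $t$ copies of each other column of $A$ are pivots. Each of their vectors has as many nonzeros as the corresponding fundamental vector of $A$. Hence $\operatorname{fun}(A')\ge t\operatorname{fun}(A)\ge t^3/40$. ∎

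**Proof of Theorem 1.1:** The upper bounds follow from (1) and Corollaries 3.2 and 4.2. The lower bounds for all matrices follow from Theorem 8.2 and Corollary 8.3.

For the lower bounds under wHP, take the largest $d$ in Theorem 6.1, or the largest $m$ in Theorem 7.4, for which the example has at most $t$ rows. Then $d=\Theta(\sqrt t)$ and $m=\Theta(t/\log t)$. Bring the number of rows up to $t$ by a direct sum with an identity matrix. This preserves wHP and the three quantities $\operatorname{opt}$, $\operatorname{tri}$ and $\operatorname{fun}$. ∎

## 9. Conclusions

Under the weak Haar property, there is a triangular basis in which each vector is bounded in terms of the smallest circuit through its pivot, independently of the size of the matrix. The same is true for some fundamental basis. For a circuit of size $k$, the exact bounds are $(k-1)^2+1$ and $(k-2)2^{k-1}+2$, respectively. Without the property, no bound in terms of $k$ exists for either form.

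These results limit both heuristics of Coleman and Pothen on the matrices for which they were designed. No choice of matching can give their fundamental algorithm a worst-case ratio below order $t/\log t$. No exchange rule can give their myopic algorithm a ratio below order $\sqrt t$. The results also support their move from the first form to the second, since the best triangular basis can be sparser than every fundamental basis by a factor of order $t/\log t$.

We have not determined the leading constants in Theorem 1.1. We also leave open whether, under wHP, a polynomial time algorithm can attain the ratio $O(\sqrt t)$ without being given small circuits.
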